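# Infinite-Armed Bandits with Structured Reservoirs: Exact Regret Beyond Two Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by platforms that have more candidates than they can ever try, we study a bandit whose arms are drawn from an infinite reservoir. The learner knows that the mean rewards take exactly $K$ values, but knows neither the values, their proportions, nor the reward laws. Kalvit and Zeevi showed that logarithmic regret is achievable and left its optimal rate open. We determine the exact coefficient of $\log n$ for every $K$ and for arbitrary laws on $[0,1]$, and we attain it with an anytime policy. Its reciprocal is a max–min cost of quantizing the reservoir to $K-1$ means. The coefficient does not depend on the proportions. For $K\ge 3$ it can exceed the Lai–Robbins constant by an unbounded factor, because suboptimal types must be separated from each other. Finally, we extend the result to general prior knowledge about the set of means, under a continuity condition, and characterize the reservoirs on which logarithmic regret is possible.

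## I. Introduction

Many allocation problems offer far more options than rounds. An online labor market, for instance, assigns each task either to a worker it has already observed or to a newcomer from a very large pool. Such a pool often consists of a few skill levels, whose number is known although their qualities and frequencies are not. However good its best worker looks, the platform must then ask whether a better and rarer kind is still in the pool.

With finitely many arms, the optimal regret is known exactly. Lai and Robbins [1] and Burnetas and Katehakis [2] identified the coefficient of $\log n$, and Honda and Takemura [3] attained it for all laws on a bounded interval. A recent treatment of general reward classes is [4]. Graves and Lai [5] and Combes et al. [6] allowed structural knowledge about the arms. For infinitely many arms, Berry et al. [7] and Bonald and Proutière [8] considered continuous reservoirs, where the regret is polynomial. De Heide et al. [9] obtained logarithmic regret when the proportion of optimal arms is known, and showed that one cannot adapt to this proportion in their model. Minimax versions of that question appear in [10], [11], and Jamieson et al. [12] studied the identification of a good arm when there are two types. Kalvit and Zeevi showed that knowing the *number* of types restores logarithmic regret, first for two types [13] and then for $K$ types [14]. For $K\ge3$, however, they had no logarithmic lower bound for general policies, and they posed the optimal rate as an open problem [14, Sec. 3.3].

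In this paper we solve that problem. A better type may be arbitrarily rare, so trying $O(\log n)$ new arms cannot exclude it with the required confidence. The learner must instead prove that the arms it has seen already use up all $K$ means. We show that the optimal regret is exactly the cost of this proof.

### A. Main Contribution

We give matching converse and achievability bounds for $K$ types, allowing arms of one type to have different reward laws (Theorem 2). With one law per type, the constant is the value of a convex program with one constraint for each pair of neighboring types (Corollary 1). We then determine its order in $K$ and in the gaps (Theorem 3). These results follow from a general theorem in which the learner knows only that the set of means belongs to a given family (Theorem 4). That theorem also yields a necessary and sufficient condition for logarithmic regret (Corollary 2).

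The results are asymptotic. The $o(\log n)$ terms depend on the reservoir, and we make no claim of computational efficiency.

### B. Paper Outline

Section II treats $K$ types and Section III treats general families. All proofs are in Section IV, except for a continuity lemma that is proved in the Appendix.

### C. Notations

Logarithms are natural, $[p]=\{1,\dots,p\}$, and $\inf\emptyset=\infty$. Rewards lie in a closed set $\mathcal X\subseteq[0,1]$ containing $0$ and $1$, for example $\{0,1\}$ or $[0,1]$. The set $\mathcal P$ of laws on $\mathcal X$ is compact under the metric $W(P,Q)=\int_0^1|F_P-F_Q|$, where $F_P$ is the distribution function of $P$. The mean of $P$ is $m(P)$. We write $D(P\|Q)$ for the relative entropy and $\mathrm{kl}(p,q)$ for its Bernoulli version. For $x\in(0,1)$ and $S\subseteq(0,1)$, let
$$
I(P,x)=\inf\{D(P\|Q):Q\in\mathcal P,\ m(Q)=x\},\qquad I(P,S)=\inf_{x\in S}I(P,x).
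$$

## II. Reservoirs with $K$ Types

### A. Problem Statement and Existing Results

A *reservoir* is a Borel probability measure $\Lambda$ on $\mathcal P$. Arms $a=1,2,\dots$ have hidden laws $P^{(a)}$, drawn independently from $\Lambda$, and arm $a$ yields i.i.d. rewards with law $P^{(a)}$. In round $t$, a possibly randomized policy pulls an arm $A_t$, which is either an arm already tried or the first untried one. Let
$$
S_\Lambda=m(\operatorname{supp}\Lambda),\qquad \mu^*=\max S_\Lambda,\qquad \Delta(P)=\mu^*-m(P).
$$
The suboptimal laws form the set $\Omega=\{P\in\operatorname{supp}\Lambda:\Delta(P)>0\}$, and $\Delta_{\min}=\inf_{P\in\Omega}\Delta(P)$.

**Definition 1 (Regret and Consistency).** The regret is $R_n(\Lambda)=\mathbb E\sum_{t\le n}\Delta(P^{(A_t)})$. A policy, which may be told $n$, is *consistent* on a class of reservoirs if $R_n(\Lambda)=o(n^b)$ for every $b>0$ and every $\Lambda$ in the class.

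**Definition 2 ($K$ Types).** A reservoir has $K\ge2$ *types* if $S_\Lambda$ consists of $K$ points $1>\mu_1>\dots>\mu_K>0$. We put $\Delta_i=\mu_1-\mu_i$, $\delta_i=\min_{j\ne i}|\mu_i-\mu_j|$, $\delta=\min_i\delta_i$ and $\alpha_i=\Lambda(m=\mu_i)$.

In this section the class consists of all reservoirs with $K$ types. In particular, no lower bound on the proportions $\alpha_i$ is known.

**Theorem 1 (Kalvit and Zeevi [14, Secs. 3 and 4]).**

1. A policy that knows $K$ and $n$ achieves $R_n\le c_\alpha\Delta_K\delta^{-2}\log^2(4/\delta)\log n+2K\Delta_K$, where $c_\alpha$ depends only on the proportions. A second policy achieves $O(\log n)$ regret with the proportions entering only additively.
2. Let $K=2$ and $\alpha_1\le1/2$. For every gap $\Delta_2$ and every policy whose regret is nonincreasing in $\alpha_1$, some instance has $R_n\ge c\log n/\Delta_2$ for large $n$. Here $c>0$ is an absolute constant.

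**Remark 1.** For $K\ge3$, the lower bounds of [14] either do not grow with $n$ or apply only to policies that open new arms without looking at the data. Besides asking for the optimal rate, [14] conjectures a growth of at least $K\log K\log n$ up to gap-dependent constants. It also asks whether pairwise comparison of the types, which is the source of $\delta$ in the upper bound, can be avoided.

### B. Main Results

For $x\in(0,1)$, let $\mathcal A(x)$ be the collection of $K$-point sets $S\subset(0,1)$ with $x\in S$ and $\max S>x$. These are the possible sets of means under which an arm of mean $x$ is suboptimal.

The proposed policy $\pi^\star$ runs in blocks $s=1,2,\dots$, with parameters
$$
p_s=\lceil s^{1/3}\rceil,\qquad h_s=\lceil\exp(s^{1/4})\rceil,\qquad \gamma_s=1/\log(s+2).
$$
Only the rewards of Steps 1 and 3 below are recorded. At any moment, $N_a$, $\hat P_a$ and $\hat m_a$ denote the number, the empirical law and the mean of the recorded rewards of arm $a$. Ties are broken in a fixed order.

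1. Pull each arm in $[p_s]$ exactly $p_s$ times. Let the *leader* $\ell$ maximize $\hat m_a$, and put
$$
\hat\Delta_a=\hat m_\ell-\hat m_a,\qquad U=\{a\in[p_s]:\hat\Delta_a>2\gamma_s\},\qquad \hat{\mathcal A}=\bigcup_{x:\,|x-\hat m_\ell|<\gamma_s}\mathcal A(x).
$$
2. Among the finitely many nonnegative integer vectors $(k_a)_{a\in U}$ with $\sum_a k_a\hat\Delta_a\le s$, choose one that maximizes
$$
\inf_{S\in\hat{\mathcal A}}\ \sum_{a\in U}k_aI(\hat P_a,S).\tag{1}
$$
3. Pull each $a\in U$ exactly $k_a$ times, and pull the leader $h_s$ times.
4. With the updated statistics, compute
$$
Z_s=\inf_{x\in(0,1),\ S\in\mathcal A(x)}\Big\{N_\ell I(\hat P_\ell,x)+\sum_{a\in[p_s]\setminus\{\ell\}}N_aI(\hat P_a,S)\Big\}-\sum_{a\in[p_s]}\log(N_a+1).\tag{2}
$$
Then pull the leader $\lfloor e^{Z_s}/s^2\rfloor$ times.

The score $Z_s$ measures the evidence that the leader is optimal in the whole reservoir, including the arms not yet seen.

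**Definition 3 (Regret Constant).** For a reservoir with $K$ types, define $C(\Lambda)$ by
$$
\frac1{C(\Lambda)}=\sup_w\ \inf_{X\subset(0,1),\ |X|\le K-2}\ \int_\Omega I\big(P,X\cup\{\mu^*\}\big)\,w(dP),\tag{3}
$$
where $w$ ranges over the finite measures on $\Omega$ with $\int\Delta\,dw=1$.

The infimum is the cost of quantizing the weighted laws to $K-1$ means, one of which is $\mu^*$.

**Theorem 2.** For every $K\ge2$ and every reservoir $\Lambda$ with $K$ types, $0<C(\Lambda)<\infty$. Moreover:

- every consistent policy satisfies $\liminf_{n\to\infty} R_n(\Lambda)/\log n\ge C(\Lambda)$;
- the policy $\pi^\star$, which knows only $K$, satisfies $\lim_{n\to\infty} R_n(\Lambda)/\log n=C(\Lambda)$.

The constant depends on $\Lambda$ only through its support. Knowledge of the horizon does not improve it.

**Corollary 1.** Suppose that all arms of type $i$ have the same law $P_i$. For $w=(w_2,\dots,w_K)\ge0$, let
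$$
J_1(w)=w_2I(P_2,\mu_1),\qquad J_i(w)=\inf_{x}\big\{w_iI(P_i,x)+w_{i+1}I(P_{i+1},x)\big\}\quad(2\le i<K).
$$
Then
$$
C(\Lambda)=\min\Big\{\sum_{i=2}^K\Delta_iw_i\ :\ J_i(w)\ge1\text{ for }1\le i<K\Big\}.\tag{4}
$$

**Remark 2.** For Bernoulli laws, $I(P_i,x)=\mathrm{kl}(\mu_i,x)$, and the best $x$ in $J_i$ is the weighted average of $\mu_i$ and $\mu_{i+1}$. Thus $J_i$, for $i\ge2$, is a scaled generalized Jensen–Shannon divergence; see the decomposition in the proof of [15, Lemma 2]. Related merging costs occur in the clustering of finitely many arms [16].

**Remark 3.** Alternating estimation, planned exploration and tested exploitation follows [5], [6]. Certifying optimality by exhibiting $K$ distinct types is the principle of [13], [14]. The score (2) turns this principle into a single test over a growing set of arms, and the converse shows that no cheaper certificate exists.

### C. Comparison to the $K$-Armed Bandit

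If the learner were handed one arm of each type, with laws $P_1,\dots,P_K$, the optimal constant would be $C_{\mathrm{LR}}=\sum_{i\ge2}\Delta_i/I(P_i,\mu_1)$ [1]–[3].

**Theorem 3.**

1. Every reservoir with $K$ types has $C(\Lambda)\le\sum_{i=2}^K\Delta_i/\delta_i^2$.
2. For Bernoulli laws with means in $[1/4,3/4]$, we have $C(\Lambda)\ge\frac3{16}\sum_{i=2}^K\Delta_i/\delta_i^2$.
3. With one law per type, $C(\Lambda)\ge C_{\mathrm{LR}}$, and equality holds if and only if $K=2$.

This answers the questions in Remark 1. The gaps between suboptimal types are unavoidable. On the other hand, the constant is at most a sum of $K-1$ gap-dependent terms, so no additional coupon-collector factor $\log K$ multiplies $\log n$.

For example, the Bernoulli means $(0.9,0.5,0.4)$ give $C_{\mathrm{LR}}<1.5$, whereas (4) gives
$$
C(\Lambda)\ge\frac{0.4}{\mathrm{kl}(0.5,0.4)}+\frac{0.5}{\mathrm{kl}(0.4,0.5)}>44.
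$$
For $K$ Bernoulli means in $[1/4,3/4]$ with equal spacing $\delta$, we obtain $C(\Lambda)=\Theta(K^2/\delta)$ and $C_{\mathrm{LR}}=\Theta((\log K)/\delta)$.

## III. General Structured Reservoirs

### A. Problem Statement

Let $\mathcal S$ be a nonempty family of compact subsets of $(0,1)$, each with at least two points and an isolated maximum. The sets may be infinite. The learner knows only that $S_\Lambda\in\mathcal S$, and consistency now refers to this class. For every such reservoir, $\Omega$ is compact and $\Delta_{\min}>0$. Both optimal and suboptimal arms have positive probability.

We redefine
$$
\mathcal A(x)=\{S\in\mathcal S:x\in S,\ \max S>x\}
$$
and use it in $\pi^\star$ with no other change. With $w$ as in Definition 3, let
$$
G(\Lambda)=\sup_w\ \inf_{S\in\mathcal A(\mu^*)}\int_\Omega I(P,S)\,w(dP),\qquad C(\Lambda)=\frac1{G(\Lambda)}\in[0,\infty].\tag{5}
$$

**Definition 4 (Stability).** The family $\mathcal S$ is *stable* if for every $x\in(0,1)$ and $\eta>0$ there is $\eta'>0$ with the following property. Whenever $|x'-x|\le\eta'$ and $S'\in\mathcal A(x')$, some $S\in\mathcal A(x)$ satisfies $S'\subseteq S+[-\eta,\eta]$.

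Every finite family of finite sets is stable, since $\mathcal A(x')$ is empty for $x'\ne x$ close to $x$.

So is every family preserved by the increasing affine maps of $(0,1)$ into itself. To see this, put $u=\min\{\eta,1\}/2$ and $\eta'=u\min\{x,1-x\}$. The map $y\mapsto x+(1-u)(y-x')$ sends $(0,1)$ into itself, sends $x'$ to $x$, and moves each point by at most $\eta$. We can therefore take $S$ to be the image of $S'$. This covers exactly $K$ types, at most $K$ types, and $K$ equally spaced types.

### B. Main Results

**Theorem 4.** Let $S_\Lambda\in\mathcal S$.

- Every consistent policy satisfies $\liminf_{n\to\infty} R_n(\Lambda)/\log n\ge C(\Lambda)$.
- If $\mathcal S$ is stable, then $\pi^\star$ is consistent and satisfies $\lim_{n\to\infty} R_n(\Lambda)/\log n=C(\Lambda)$.

**Corollary 2.** Let $\mathcal S$ be stable. Some consistent policy has $R_n(\Lambda)=O(\log n)$ if and only if
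$$
\inf_{S\in\mathcal A(\mu^*)}\ \max_{y\in S_\Lambda}\operatorname{dist}(y,S)>0.\tag{6}
$$

In words, the true means must not fit arbitrarily well inside an admissible set that has a larger maximum.

### C. Comparison to Bandits with Many Optimal Arms

When $\mathcal S$ contains all sets of the permitted kind, we obtain the model of [9] with an unknown proportion of optimal arms. Adding a point above $\mu^*$ to $S_\Lambda$ shows that (6) always fails. Hence a consistent policy has $R_n/\log n\to\infty$ on *every* reservoir. This is an instance-wise form of the impossibility result in [9].

The same happens when $K$ is only an upper bound and fewer than $K$ types are present. When exactly $K$ types are present, knowing the upper bound is as good as knowing $K$, because every alternative set with fewer points is contained in one with $K$ points.

## IV. Proofs of the Main Results

Until Section IV-E, we work in the setting of Section III with a fixed reservoir $\Lambda$.

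### A. Preliminary Lemmas

For $x\in(0,1)$ and $\theta,z\in[0,1]$, let
$$
f_{x,\theta}(z)=\theta\frac zx+(1-\theta)\frac{1-z}{1-x}.
$$
This function has expectation $1$ under every law of mean $x$, and $f_{x,x}\equiv1$.

Part 1 of the next lemma is the duality of Honda and Takemura [3]. Part 3 is the universal portfolio bound [17], whose use for confidence statements follows [18], [19]. We include the short proofs.

**Lemma 1.** Let $P\in\mathcal P$ and $x\in(0,1)$.

1. $I(P,x)=\max_{\theta\in[0,1]}\mathbb E_P\log f_{x,\theta}$.
2. The function $I(P,\cdot)$ is convex and vanishes at $m(P)$. Also $I(P,x)\ge\mathrm{kl}(m(P),x)\ge2(m(P)-x)^2$, and the first inequality is an equality for Bernoulli $P$.
3. If $z_1,\dots,z_N$ have empirical law $P$, then $\int_0^1\prod_jf_{x,\theta}(z_j)\,d\theta\ge e^{NI(P,x)}/(N+1)$.

*Proof. Part 1.* If $m(Q)=x$, Jensen's inequality gives
$$
D(P\|Q)\ge\mathbb E_P\log f_{x,\theta}-\log\mathbb E_Qf_{x,\theta}=\mathbb E_P\log f_{x,\theta}.
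$$
Conversely, $\theta\mapsto\mathbb E_P\log f_{x,\theta}$ is upper semicontinuous and is zero at $\theta=x$. It thus has a maximizer, and the corresponding function $f$ is positive $P$-almost surely. For $\theta'\in\{0,1\}$ and $0<u<1$, optimality gives
$$
u^{-1}\,\mathbb E_P\log\big(1-u+uf_{x,\theta'}/f\big)\le0.
$$
Monotone convergence as $u\downarrow0$ yields $\mathbb E_P[f_{x,\theta'}/f]\le1$. Hence the measure $dQ_0=dP/f$ satisfies $\int z\,dQ_0\le x$ and $\int(1-z)\,dQ_0\le1-x$. Add atoms at $1$ and $0$ to turn these into equalities. The result is a law $Q\in\mathcal P$ of mean $x$ with $dP/dQ\le f$, so $D(P\|Q)\le\mathbb E_P\log f$.

*Part 2.* Convexity is inherited from $D(P\|\cdot)$, and $Q=P$ gives the zero. The inequalities follow from data processing through $z\mapsto\mathrm{Bernoulli}(z)$ and from Pinsker's inequality. For Bernoulli $P$, take $Q=\mathrm{Bernoulli}(x)$.

*Part 3.* The product is a nonnegative combination of the functions $\theta^j(1-\theta)^{N-j}$. Each has integral $1/\big((N+1)\binom Nj\big)$ and maximum at most $1/\binom Nj$. The integral of the product is therefore at least its maximum divided by $N+1$. Now apply Part 1. ∎

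**Lemma 2.** For every $\varepsilon\in(0,1)$ there is $\eta>0$ with the following property. Let $P\in\operatorname{supp}\Lambda$ and $P'\in\mathcal P$ satisfy $W(P,P')\le\eta$. Let $S,S'\subseteq(0,1)$ satisfy $\mu^*\in S$ and $S'\subseteq S+[-\eta,\eta]$. Then
$$
I(P',S')\ge I(P,S)-\varepsilon,\tag{7}
$$
$$
I(P',S)\le I(P,S)+\varepsilon.\tag{8}
$$

The proof is in the Appendix. In particular, $I(\cdot,S)$ is continuous on $\Omega$ whenever $\mu^*\in S$.

### B. Proof of the Converse in Theorem 4

We use the data-processing form of the change of measure [20]. A rare better type is also the obstruction to adaptation in [9]. Here we first move the existing types so that the structure has room for it.

If $\mathcal A(\mu^*)$ is empty, then $C(\Lambda)=0$ and there is nothing to prove. Otherwise, suppose that $R_n(\Lambda)/\log n\to c<\infty$ along a subsequence. Define measures on $\Omega$ by
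$$
v_n(V)=\frac1{\log n}\,\mathbb E\sum_{t\le n}\mathbf 1\{P^{(A_t)}\in V\}.
$$
Their masses are at most $(c+o(1))/\Delta_{\min}$, and $\Omega$ is compact. Along a further subsequence, $v_n$ therefore converges weakly to a measure $v$ with $\int\Delta\,dv=c$.

Let $L_n$ be the number of arms tried. Whether arm $a$ is tried is independent of its law, so the expected number of suboptimal arms tried is $\Lambda(\Omega)\,\mathbb EL_n$. Consequently, along the subsequence,
$$
\mathbb EL_n\le\frac{R_n(\Lambda)}{\Delta_{\min}\Lambda(\Omega)}\le c_1\log n\tag{9}
$$
for a constant $c_1$.

Fix $S\in\mathcal A(\mu^*)$ and $\lambda\in(0,1)$. Let $T(P)$ minimize $D(P\|Q)$ over the compact set $\{Q:m(Q)\in S\}$. Relative entropy is jointly lower semicontinuous, and such a function has a Borel selection of minimizers over a compact metric space [21, Prop. 7.33]. We may thus take $T$ to be Borel. We have $D(P\|T(P))=I(P,S)$, and $T(P)=P$ when $m(P)=\mu^*$.

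Give each arm an independent hidden label in the disjoint union of $\mathcal P$ and $S$. Consider two environments.

- Under $\mathbb P$, the label is $P\sim\Lambda$ and the reward law is $P$.
- Under $\mathbb P'$, with probability $1-\lambda$ the label is $P\sim\Lambda$ and the reward law is $T(P)$. With probability $\lambda$, the label is a point $y$ drawn from a law with support $S$, and the reward law is $\mathrm{Bernoulli}(y)$.

The second environment is a reservoir $\Lambda'$ with $S_{\Lambda'}=S\in\mathcal S$.

Restrict both measures to the actions and rewards of the first $n$ rounds and the labels of the arms tried. The chain rule gives
$$
D(\mathbb P\|\mathbb P')=\mathbb EL_n\cdot\log\frac1{1-\lambda}+\log n\int I(P,S)\,v_n(dP).\tag{10}
$$

Let $H$ be the event that more than $n/2$ pulls go to arms whose label is a law of mean $\mu^*$. These arms are optimal under $\mathbb P$ and have gap $\max S-\mu^*>0$ under $\mathbb P'$. By Markov's inequality and consistency,
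$$
\mathbb P(H^c)\le\frac{2R_n(\Lambda)}{n\Delta_{\min}}\to0,\qquad \mathbb P'(H)\le\frac{2R_n(\Lambda')}{n(\max S-\mu^*)}\le n^{-1+o(1)}.
$$
Since $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$, data processing shows that (10) is at least $(1-o(1))\log n$. By (9) and the continuity of $I(\cdot,S)$,
$$
\int I(P,S)\,v(dP)+c_1\log\frac1{1-\lambda}\ge1.
$$

Neither $v$ nor $c_1$ depends on $\lambda$ or $S$. Letting $\lambda\downarrow0$ gives $\int I(P,S)\,v(dP)\ge1$ for every $S\in\mathcal A(\mu^*)$. Thus $c>0$, and the choice $w=v/c$ in (5) yields $G(\Lambda)\ge1/c$. ∎

### C. Proof of Achievability in Theorem 4

The proof has three parts. We bound the cost of Step 4, then the cost of the other steps, and finally the growth of $Z_s$.

Every block is finite, so all blocks are defined regardless of $n$. Block $s$ records at most
$$
p_s^2+\frac s{2\gamma_s}+h_s\le c_0h_s\tag{11}
$$
rewards, where $c_0$ is an absolute constant. We read the recorded rewards of arm $a$ from a sequence $X_{a,1},X_{a,2},\dots$ that is i.i.d. given $P^{(a)}$. Step 4 uses a separate sequence.

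**Lemma 3.** The expected regret of Step 4 in block $s$ is at most $1/s^2$.

*Proof.* Condition on the laws of the arms, and write $m_a=m(P^{(a)})$, which lies in $S_\Lambda$ almost surely. Let
$$
M=\prod_a\int_0^1\prod_{j\le N_a}f_{m_a,\theta}(X_{a,j})\,d\theta.
$$
Recording a reward $X$ from arm $a$ multiplies $M$ by an average of $f_{m_a,\theta}(X)$ over $\theta$, with weights determined by the past. This factor has conditional mean $1$, so $M$ is a martingale indexed by the recorded pulls. By (11), the end of Step 3 of block $s$ is a bounded stopping time. At that time $\mathbb EM=1$.

If the leader is suboptimal, the pair $(x,S)=(m_\ell,S_\Lambda)$ is allowed in (2). Part 3 of Lemma 1 then gives
$$
Z_s\le\sum_{a\in[p_s]}\big(N_aI(\hat P_a,m_a)-\log(N_a+1)\big)\le\log M.
$$
The regret of Step 4 is therefore at most $M/s^2$. ∎

Let $E_s$ be the event on which both of the following hold:

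- some arm in $[p_s]$ is optimal;
- for all $a\in[p_s]$ and $N\ge p_s$, the empirical law of $X_{a,1},\dots,X_{a,N}$ is at $W$-distance less than $\gamma_s$ from $P^{(a)}$.

The Dvoretzky–Kiefer–Wolfowitz inequality [22] states that $\mathbb P(\|\hat F_N-F\|_\infty\ge\gamma)\le2e^{-2N\gamma^2}$. Hence, for large $s$,
$$
\mathbb P(E_s^c)\le\Lambda(\Omega)^{p_s}+2p_s\sum_{N\ge p_s}e^{-2N\gamma_s^2}\le\exp(-s^{3/10}).\tag{12}
$$

**Lemma 4.** Suppose that $4\gamma_s\le\Delta_{\min}$ and that $E_s$ holds. Then the leader of block $s$ is optimal, $U$ is the set of suboptimal arms in $[p_s]$, and $\sum_ak_a\le2s/\Delta_{\min}$.

Furthermore, there are constants $\rho_s$ with $\rho_s/s\to1$ such that, for every $s$, the regret of Steps 1 and 3 in block $s$ is at most $\rho_s+c_0h_s\mathbf 1\{E_s^c\}$.

*Proof.* On $E_s$, each empirical mean is at distance less than $\gamma_s$ from the true mean. The leader is therefore optimal, and $|\hat\Delta_a-\Delta(P^{(a)})|<2\gamma_s$ for every $a\in[p_s]$. This identifies $U$. For $a\in U$,
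$$
\hat\Delta_a\ge(1-2\gamma_s/\Delta_{\min})\,\Delta(P^{(a)})\ge\Delta_{\min}/2.
$$
The constraint in Step 2 now gives the bound on $\sum_ak_a$. It also bounds the regret of Steps 1 and 3 by
$$
\rho_s=p_s^2+\frac s{1-2\gamma_s/\Delta_{\min}}.
$$
Off $E_s$ we use (11). For the finitely many $s$ with $4\gamma_s>\Delta_{\min}$, we put $\rho_s=c_0h_s$. ∎

**Lemma 5.** If $\mathcal S$ is stable and $0<g<G(\Lambda)$, then $\mathbb P(Z_s<gs^2/2)=O(s^{-3})$.

*Proof.* Fix $g'$ with $g<g'<G(\Lambda)$. Choose $w$ with $\int\Delta\,dw=1$ and
$$
\int I(P,S)\,w(dP)\ge g'\qquad\text{for all }S\in\mathcal A(\mu^*).
$$
Note that $w(\Omega)\le1/\Delta_{\min}$. Choose $\varepsilon\in(0,1)$ so small that, with $\bar\varepsilon=\varepsilon/\Delta_{\min}$,
$$
g''=\frac{g'-\bar\varepsilon}{1+3\bar\varepsilon}-4\bar\varepsilon>g.
$$
Take $\eta<\min\{\varepsilon,\Delta_{\min}\}$ as in Lemma 2. Then take $\eta'$ from Definition 4 with $x=\mu^*$.

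Partition $\Omega$ into nonempty Borel sets $V_1,\dots,V_q$ of diameter at most $\eta/3$, and fix a point in each. Let $E_r'$ be the event that, for each $j$, some arm $a_j\in[p_r]$ has a law within $\eta/3$ of the point fixed in $V_j$. Such arms are suboptimal. Since the points lie in the support of $\Lambda$, there is $\beta>0$ with
$$
\mathbb P\big((E_r')^c\big)\le q(1-\beta)^{p_r}.\tag{13}
$$

*The allocation in one block.* Consider Step 2 of block $r$ on $E_r\cap E_r'$. For large $r$, we have $W(\hat P_{a_j},P)\le\eta$ and $\hat\Delta_{a_j}\le\Delta(P)+2\varepsilon$ for all $P\in V_j$. Therefore
$$
\sum_jw(V_j)\hat\Delta_{a_j}\le1+2\bar\varepsilon.
$$
It is thus feasible to assign $\lfloor rw(V_j)/(1+2\bar\varepsilon)\rfloor$ pulls to $a_j$ for each $j$, adding the assignments when arms coincide. For large $r$, each of these $q$ integers is at least $rw(V_j)/(1+3\bar\varepsilon)$.

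Every $S'\in\hat{\mathcal A}$ belongs to some $\mathcal A(x')$ with $|x'-\mu^*|<2\gamma_r\le\eta'$. By stability, $S'\subseteq S+[-\eta,\eta]$ for some $S\in\mathcal A(\mu^*)$. Then (7) gives
$$
\sum_jw(V_j)I(\hat P_{a_j},S')\ge\int\big(I(P,S)-\varepsilon\big)\,w(dP)\ge g'-\bar\varepsilon.
$$
The maximum of (1) is hence at least $r(g'-\bar\varepsilon)/(1+3\bar\varepsilon)=r(g''+4\bar\varepsilon)$.

Let $k^{(r)}$ be the vector that the policy chooses. Since $|\hat m_\ell-\mu^*|<\gamma_r$, we have $\mathcal A(\mu^*)\subseteq\hat{\mathcal A}$. Using (8) and $\sum_ak^{(r)}_a\le2r/\Delta_{\min}$, we obtain
$$
\sum_ak_a^{(r)}I(P^{(a)},S)\ge r(g''+2\bar\varepsilon)\qquad\text{for all }S\in\mathcal A(\mu^*).\tag{14}
$$

*The accumulated evidence.* Suppose that $E_r\cap E_r'$ holds for all $r$ with $\sqrt s\le r\le s$. By (12) and (13), this fails with probability $O(s^{-3})$. Let $s$ be large, and consider any pair $(x,S')$ in the infimum (2).

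If $|x-\mu^*|>\eta'$, then Part 2 of Lemma 1 gives
$$
N_\ell I(\hat P_\ell,x)\ge2h_s(\eta'-\gamma_s)^2\ge g''s^2.
$$

Otherwise, stability provides $S\in\mathcal A(\mu^*)$ with $S'\subseteq S+[-\eta,\eta]$. Each arm with $k^{(r)}_a>0$ for some $r\in[\sqrt s,s]$ is suboptimal, so it differs from the current leader. It also satisfies $N_a\ge\sum_rk_a^{(r)}$ and $W(\hat P_a,P^{(a)})\le\eta$. By (7) and (14),
$$
\sum_{a\ne\ell}N_aI(\hat P_a,S')\ \ge\sum_{\sqrt s\le r\le s}\ \sum_ak_a^{(r)}\big(I(P^{(a)},S)-\varepsilon\big)\ \ge\ g''\sum_{\sqrt s\le r\le s}r\ =\ \frac{g''s^2}2+O(s).
$$

By (11), the penalty in (2) is at most $p_s\log(1+c_0sh_s)=o(s)$. Since $g''>g$, we conclude that $Z_s\ge gs^2/2$ for all large $s$. ∎

We now assemble the bound. By Lemmas 3 and 4 and by (12),
$$
R_n(\Lambda)\le O(1)+\sum_s\rho_s\,\mathbb P(\text{block }s\text{ starts by round }n),\tag{15}
$$
because $\sum_ss^{-2}$ and $\sum_sh_s\exp(-s^{3/10})$ are finite.

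Block $s+1$ can start by round $n$ only if $h_s<n$, which forces $s<\log^4n$. Thus $R_n(\Lambda)=O(\log^8n)$ on every reservoir of the class, and $\pi^\star$ is consistent.

Next, let $0<g<G(\Lambda)$. Block $s+1$ can start by round $n$ only if $Z_s<\log n+2\log s$. Let $s_n$ be the least positive integer such that $gs^2/2\ge\log n+2\log s$ for all $s\ge s_n$. Then $s_n^2/2=(1+o(1))(\log n)/g$. By (15) and Lemma 5,
$$
R_n(\Lambda)\le O(1)+\sum_{s\le s_n}\rho_s+\sum_{s\ge s_n}\rho_{s+1}\,O(s^{-3})=(1+o(1))\frac{\log n}g.
$$
Letting $g\uparrow G(\Lambda)$ gives $\limsup_nR_n(\Lambda)/\log n\le C(\Lambda)$, which is trivially true when $G(\Lambda)=0$. The converse supplies the matching lower limit. ∎

### D. Proof of Corollary 2

By Theorem 4, it suffices to show that (6) is equivalent to $G(\Lambda)>0$.

Suppose that (6) fails. Given $\varepsilon\in(0,1)$, take $\eta$ from Lemma 2 and $S\in\mathcal A(\mu^*)$ with $S_\Lambda\subseteq S+[-\eta,\eta]$. Applying (7) with $P'=P$ and $S'=\{m(P)\}$ gives $I(P,S)\le\varepsilon$ for all $P\in\Omega$. Hence $G(\Lambda)\le\varepsilon/\Delta_{\min}$ for every $\varepsilon$.

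Suppose instead that the left side of (6) is at least $d>0$. Choose finitely many laws in $\Omega$ whose means form a $d/2$-net of $S_\Lambda\setminus\{\mu^*\}$. Each $S\in\mathcal A(\mu^*)$ contains $\mu^*$, so one of these means is at distance at least $d/2$ from $S$. The corresponding law has $I(P,S)\ge d^2/2$. Equal weights on these laws show that $G(\Lambda)>0$. ∎

### E. Proof of the Results for $K$ Types

We repeatedly use the following consequence of Lemma 1: $I(P,x)$ strictly increases as $x$ moves away from $m(P)$.

*Proof of Theorem 2.* The family of $K$-point sets is stable, so by Theorem 4 we need only identify (5) with (3). For $P\in\Omega$, adding or removing points above $\mu^*$ does not change $I(P,S)$, provided that $\mu^*\in S$.

Removing the maximum from $S\in\mathcal A(\mu^*)$ leaves a set $X\cup\{\mu^*\}$ with $|X|=K-2$. Conversely, any $X\cup\{\mu^*\}$ with $|X|\le K-2$ can be completed to a member of $\mathcal A(\mu^*)$ by adding points above $\mu^*$. The two infima therefore agree.

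Finally, $C(\Lambda)>0$ because $I(\cdot,\mu^*)$ and $w(\Omega)$ are bounded. Finiteness is Part 1 of Theorem 3, proved below. ∎

*Proof of Corollary 1.* We show that the infimum in (3) equals $\min_iJ_i(w)$. Formula (4) then follows by homogeneity. Its minimum is attained because the feasible set is closed and nonempty and every $\Delta_i$ with $i\ge2$ is positive.

The choice $X=\{\mu_3,\dots,\mu_K\}$ bounds the infimum by $J_1(w)$. For $i\ge2$, the choices $X=\{x\}\cup\{\mu_j:j\notin\{1,i,i+1\}\}$ bound it by $J_i(w)$.

For the reverse inequality, fix $X$. Put $x_1=\mu_1$, and for $j\ge2$ let $x_j$ minimize $I(P_j,\cdot)$ over $X\cup\{\mu_1\}$. Only $K-1$ values are available, so $x_i=x_j=x$ for some $i<j$. There are three cases.

- If $j=i+1$, the cost is at least $J_i(w)$.
- If $j>i+1$ and $x\ge\mu_{j-1}$, the cost is at least $w_jI(P_j,\mu_{j-1})\ge J_{j-1}(w)$.
- If $j>i+1$ and $x<\mu_{j-1}$, then $i\ge2$ and $x<\mu_{i+1}$. The cost is at least $w_iI(P_i,\mu_{i+1})\ge J_i(w)$. ∎

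*Proof of Theorem 3. Part 1.* Restricting $w$ in (3) to one law of each type can only increase $C(\Lambda)$, so we may use (4). Take $w_i=\delta_i^{-2}$. Then $J_1(w)\ge2\Delta_2^2/\delta_2^2\ge1$. For $i\ge2$, put $d=\mu_i-\mu_{i+1}$. Both $w_i$ and $w_{i+1}$ are at least $d^{-2}$, and hence
$$
J_i(w)\ge\frac2{d^2}\inf_x\big\{(\mu_i-x)^2+(\mu_{i+1}-x)^2\big\}=1.
$$

*Part 2.* Taking $x$ to be one of the two means in each constraint shows that every feasible $w$ satisfies
$$
w_iI(P_i,\mu_{i-1})\ge1\quad(2\le i\le K),\qquad w_iI(P_i,\mu_{i+1})\ge1\quad(2\le i<K).\tag{16}
$$
For $q\in[1/4,3/4]$ we have $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))\le\frac{16}3(p-q)^2$. Thus $w_i\ge\frac3{16}\delta_i^{-2}$.

*Part 3.* By (16), $w_i\ge1/I(P_i,\mu_{i-1})\ge1/I(P_i,\mu_1)$, and the second inequality is strict for $i\ge3$. For $K=2$, the only constraint is $w_2I(P_2,\mu_1)\ge1$. ∎

## Appendix: Proof of Lemma 2

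Let $B=1-\log(\mu^*(1-\mu^*))$. Since $f_{\mu^*,\theta}\le1/(\mu^*(1-\mu^*))$, Lemma 1 gives $I(P,S)\le I(P,\mu^*)\le B-1$. We claim that, for small enough $\eta$,
$$
\big|\min\{I(P,x),B\}-\min\{I(P',x'),B\}\big|\le\varepsilon\tag{17}
$$
whenever $P\in\operatorname{supp}\Lambda$, $W(P,P')\le\eta$ and $|x-x'|\le\eta$.

The claim implies (7), by matching each $x'\in S'$ with a nearby $x\in S$. Taking $x'=x$ and the infimum over $S$ gives $\min\{I(P',S),B\}\le I(P,S)+\varepsilon<B$, which implies (8).

To prove the claim, choose $t>0$ with $S_\Lambda\subseteq[2t,1-2t]$. Choose $b\in(0,1/4)$ such that $\mathrm{kl}(y,x)\ge B$ for all $y\in[t,1-t]$ and $x\notin[2b,1-2b]$. Let $\eta\le\min\{t,b\}$, so that $m(P)$ and $m(P')$ lie in $[t,1-t]$.

If $x$ or $x'$ lies outside $[b,1-b]$, then both lie outside $[2b,1-2b]$. By Part 2 of Lemma 1, both minima in (17) equal $B$.

Otherwise, let $u=1-e^{-\varepsilon/2}$ and define
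$$
I_u(P,x)=\max_\theta\mathbb E_P\log\big((1-u)f_{x,\theta}+u\big).
$$
Since $(1-u)f_{x,\theta}+u=f_{x,(1-u)\theta+ux}$, Part 1 of Lemma 1 gives $I-\varepsilon/2\le I_u\le I$. The integrand is Lipschitz in $x\in[b,1-b]$ and in $z\in[0,1]$, with a constant $L$ that does not depend on $\theta$. Therefore
$$
|I_u(P,x)-I_u(P',x')|\le L|x-x'|+L\,W(P,P')\le2L\eta.
$$
Requiring also $\eta\le\varepsilon/(4L)$ proves (17). ∎

The same approximation shows that $I(\cdot,x)$ is continuous on all of $\mathcal P$. The infima in (1) and (2) are therefore upper semicontinuous in the empirical laws, so $\pi^\star$ is measurable.

## References

[1] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, 1985.

[2] A. N. Burnetas and M. N. Katehakis, "Optimal adaptive policies for sequential allocation problems," *Adv. Appl. Math.*, 1996.

[3] J. Honda and A. Takemura, "An asymptotically optimal bandit algorithm for bounded support models," *COLT*, 2010.

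[4] "Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values," arXiv:2612.15875, 2026.

[5] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.*, 1997.

[6] R. Combes, S. Magureanu, and A. Proutière, "Minimal exploration in structured stochastic bandits," *NeurIPS*, 2017.

[7] D. A. Berry, R. W. Chen, A. Zame, D. C. Heath, and L. A. Shepp, "Bandit problems with infinitely many arms," *Ann. Statist.*, 1997.

[8] T. Bonald and A. Proutière, "Two-target algorithms for infinite-armed bandits with Bernoulli rewards," *NeurIPS*, 2013.

[9] R. de Heide, J. Cheshire, P. Ménard, and A. Carpentier, "Bandits with many optimal arms," *NeurIPS*, 2021.

[10] Y. Zhu and R. Nowak, "On regret with multiple best arms," *NeurIPS*, 2020.

[11] K. Ji, Q. Di, Q. Zhao, H. Zhao, and Q. Gu, "Bandits with multiple optimal arms: Minimax regret and non-adaptivity," arXiv:2609.38659, 2026.

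[12] K. Jamieson, D. Haas, and B. Recht, "The power of adaptivity in identifying statistical alternatives," *NeurIPS*, 2016.

[13] A. Kalvit and A. Zeevi, "From finite to countable-armed bandits," *NeurIPS*, 2020.

[14] A. Kalvit and A. Zeevi, "Complexity analysis of a countable-armed bandit problem," *ALT*, 2023, arXiv:2301.07243.

[15] M. Haghifam, V. Y. F. Tan, and A. Khisti, "Sequential classification with empirically observed statistics," *IEEE Trans. Inf. Theory*, 2021.

[16] J. Yang, Z. Zhong, and V. Y. F. Tan, "Optimal clustering with bandit feedback," *J. Mach. Learn. Res.*, 2024.

[17] T. M. Cover and E. Ordentlich, "Universal portfolios with side information," *IEEE Trans. Inf. Theory*, 1996.

[18] S. Agrawal, W. M. Koolen, and S. Juneja, "Optimal best-arm identification methods for tail-risk measures," *NeurIPS*, 2021.

[19] F. Orabona and K.-S. Jun, "Tight concentrations and confidence sequences from the regret of universal portfolio," *IEEE Trans. Inf. Theory*, 2024.

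[20] A. Garivier, P. Ménard, and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," *Math. Oper. Res.*, 2019.

[21] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.

[22] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, 1990.
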